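# Lossy Single-Server Information Retrieval Against Efficient Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—In lossy single-server information retrieval, download rate is traded against distortion and against leakage of the requested index. The known optimal trade-off assumes an unbounded server, whereas learned schemes are trained against a neural network. We study the trade-off when both the scheme and the adversary are polynomial-size circuits, for independent discrete or Gaussian memoryless files and any loss function. We show that the information-theoretic trade-off can be improved, at some point and for some dataset, if and only if there is lossless private information retrieval (PIR) with negligible leakage and download rate $K^{1-\Omega(1)}$ for $K$ files. This follows from an unconditional converse in which the sum of the per-file rates is replaced by their $(1/\gamma)$-norm, where $\gamma$ is the optimal exponent of computational PIR. The index $1/\gamma$ is best possible. Under standard cryptographic assumptions, we also determine the trade-off exactly. Throughout, security is required along an infinite sequence of file sizes.

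## I. Introduction

A user who wants to hide her request from a single, computationally unbounded server has to download every file [1]. She can do better by tolerating some leakage [2]. Weng, Yakimenka, Lin, Rosnes, and Kliewer [3] also allowed distortion. They expressed the optimal rate-distortion-leakage trade-off in terms of mutual information (MI), and they proposed to learn information retrieval (IR) schemes by training against an adversary network.

These two parts of [3] concern different adversaries. The converse holds against a server that computes the exact posterior of the requested index. A trained scheme only has to defeat an efficient server, and it is free to exploit this. At the extreme, computational private information retrieval (PIR) [4] breaks the converse by using number-theoretic hardness. Could a much weaker mechanism, with constant leakage and constant distortion, obtain at least a small gain?

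We show that any constant gain already yields fully secure PIR with polynomially sublinear download. The paper makes the following contributions.

- We prove a converse against efficient adversaries that depends on computational hardness only through one number $\gamma\in[0,1]$, the exponent of lossless PIR (Theorem 1). In particular, for independent files, the trade-off of [3] remains optimal against efficient adversaries exactly when $\gamma=1$ (Corollary 1).
- We find the exact trade-off under standard assumptions (Theorem 2). The only remaining cost of privacy is that of hiding the length of the answer.
- We show unconditionally that, for identically distributed files, holding the server's accuracy to $\mathsf L$ costs rate $\mathsf L^{-\gamma+o(1)}$, whatever the source and the distortion measure (Theorem 3).
- We show that PIR with small constant leakage and error can be made fully secure with an arbitrarily small loss in its exponent (Theorem 4).

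### A. Related Work

The information-theoretic trade-off was found in [2] for lossless retrieval and in [3], [5] for lossy retrieval. Guarantees obtainable from finite neural adversaries were studied in [6].

PIR that communicates less than the database implies oblivious transfer (OT) [7], and one-round PIR with short answers implies collision-resistant hashing [8]. Sublinear PIR has no fully black-box construction from trapdoor permutations [9]. The results closest to our converse allow imperfect privacy and correctness. Liu and Vaikuntanathan [10] break one-round PIR using a statistical zero-knowledge oracle, and Hoover, Persiano, and Yeo [11] prove a linear communication bound relative to a random oracle. These works do not treat the rate-distortion-leakage boundary, nor do they derive sublinear PIR from a weak scheme.

Combiners are known for PIR [12] and, at constant rate, for OT [13]. General conditions under which combiners amplify security are given in [14]. The additional requirement in Theorem 4 is to preserve a download exponent that may be arbitrarily close to $1$.

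Our proofs use several existing ideas. The selection of a nearly optimal efficient predictor follows Haitner *et al.* [15]; see also [16]. Sending bits through a device that meets a distortion constraint is due to Agarwal, Sahai, and Mitter [17]. We also use the recursion of [4], polynomial interpolation as in [1], algebraic-geometric secret sharing [18], and a form of the hardcore lemma of [19].

## II. Preliminaries and System Model

### A. Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. A map is *efficient* if it is computed by Boolean circuits of size polynomial in $\beta$, where $\beta$ ranges over an infinite set $\mathcal B$ of positive integers. Limits are taken along $\mathcal B$, and *constant* means independent of $\beta$. Polynomial-size neural networks with finite-precision arithmetic are efficient, however their weights were found.

Two families of distributions are *$\epsilon$-indistinguishable* if, for every polynomial $s$ and all large $\beta\in\mathcal B$, no circuit of size at most $s(\beta)$ distinguishes them with advantage greater than $\epsilon$. By the hybrid argument, these bounds add over independent samples.

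### B. Single-Server Information Retrieval

A *dataset* consists of a constant number $\mathsf M$ of independent files $\boldsymbol X=(\boldsymbol X^{(1)},\dots,\boldsymbol X^{(\mathsf M)})$. File $m$ has $\beta$ independent and identically distributed (i.i.d.) symbols of law $P_m$, and a per-symbol distortion measure $d_m\ge0$. Either its source and reconstruction alphabets are finite, or $P_m$ is Gaussian and $d_m$ is squared error. Its rate-distortion function is $\mathfrak R_m(\cdot)\in[0,\infty]$, and $\bar D_m$ is the least distortion at which $\mathfrak R_m$ vanishes.

In the Gaussian case, circuits read and write symbols clipped to $[-\beta,\beta]$ and rounded down to multiples of $2^{-\lceil\log\beta\rceil}$. Distortion is measured against the unrounded source. Circuits can sample all these sources with exponentially small error in total variation, and we suppress such errors.

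**Definition 1.** An efficient IR scheme consists of three efficient maps
$$\boldsymbol Q=f_{\rm Q}(M,\boldsymbol S),\qquad \boldsymbol A=f_{\rm A}(\boldsymbol Q,\boldsymbol X),\qquad \hat{\boldsymbol X}=f_{\hat{\rm X}}(\boldsymbol A,M,\boldsymbol S).$$
The requested index $M$ is uniform on $[\mathsf M]$, the seed $\boldsymbol S$ is a uniform bit string, and $M,\boldsymbol S,\boldsymbol X$ are independent. The answer is a bit string of variable length. The rate is $\mathsf E|\boldsymbol A|/\beta$, and the distortion is $\beta^{-1}\sum_i\mathsf E\,d_M(X_i^{(M)},\hat X_i)$.

The decoder receives the seed, as the decoder network in [3, Sec. IV] does. This includes the decoders of [3, Def. 1], which receive only $(\boldsymbol A,M,\boldsymbol Q)$.

### C. Problem Formulation

As in [3], the server chooses a decision $\hat M$ to maximize the user's expected loss $\mathsf E f_{\rm Loss}(M,\hat M)$. We allow any real-valued loss for which
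$$V(\pi)=\sup_{\hat m}\sum_m\pi(m)f_{\rm Loss}(m,\hat m)$$
is finite. An unbounded observer of $U$ obtains the leakage $\rho(P_{U|M})=\mathsf E\,V(P_{M|U})$. This is the guessing accuracy for the $0$-$1$ loss, and it is $I(M;U)$ for the log-loss.

An *adversary* is an efficient map from $\boldsymbol Q$ to a constant finite set of decisions. Finiteness is no restriction for the log-loss, since forecasts can be smoothed and rounded at arbitrarily small cost.

**Definition 2.** A triple $(\mathsf R,\mathsf D,\mathsf L)$ is *efficiently achievable* if, for every $\eta>0$, there is an efficient IR scheme for which the upper limits of the rate, the distortion, and the expected loss against each adversary are at most $\mathsf R+\eta$, $\mathsf D+\eta$, and $\mathsf L+\eta$, respectively. The infimum of such $\mathsf R$ is $\mathsf R_{\rm eff}(\mathsf D,\mathsf L)$.

### D. The PIR Exponent

**Definition 3.** Let $\boldsymbol a=(a_1,\dots,a_K)$ and $b$ consist of constant positive integers. An *$(\boldsymbol a;b)$-scheme* has efficient query, answer, and reconstruction maps, and a polynomially bounded unit length $\ell=\ell(\beta)\ge1$. File $m$ is an arbitrary string of $a_m\ell$ bits, and the answer has $b\ell$ bits. The scheme has *defect* $\epsilon$ if

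1. for all large $\beta$, every index, and all file contents, the requested file is recovered exactly with probability at least $1-\epsilon$;
2. the queries for any two indices are $\epsilon$-indistinguishable.

If all $a_m$ equal $a$, we speak of a $K$-file scheme of rate $b/a$. It is a *PIR scheme* if it has defect $\beta^{-c}$ for every constant $c$.

We define
$$\gamma=\inf\{\log_K\sigma:\ K\ge2\text{ and a $K$-file PIR scheme of rate $\sigma$ exists}\}.\tag{1}$$
Counting shows that $\sigma\ge1$, and downloading everything gives $\sigma=K$. Thus $0\le\gamma\le1$. We set $1/\gamma=\infty$ if $\gamma=0$.

## III. Rate-Distortion-Leakage Trade-off

We first record the recursion of [4], in a form that allows unequal file sizes. We then state the main results and describe the achievable schemes.

**Lemma 1.** *For every $H\ge1$, an $(\boldsymbol a;b)$-scheme with defect $\epsilon$ yields a scheme with files indexed by $w\in[K]^H$, file sizes $a_{w_1}\cdots a_{w_H}\ell$, answer size $b^H\ell$, and defect $C^H\epsilon$. Here, $C$ depends only on $(\boldsymbol a;b)$. In particular, a $K$-file scheme of rate $\sigma\ge1$, $K\ge2$, yields for every $N$ an $N$-file scheme of rate at most $\sigma N^{\log_K\sigma}$, with the defect multiplied by a constant.*

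*Proof:* See Appendix A. ∎

### A. Optimal Download Rate Against Efficient Adversaries

For $1\le p\le\infty$, let
$$\mathsf R_p(\mathsf D,\mathsf L)=\inf\ \mathsf E\,\big\|\big(\mathfrak R_1(D_{U,1}),\dots,\mathfrak R_{\mathsf M}(D_{U,\mathsf M})\big)\big\|_p.\tag{2}$$
The infimum is over channels $P_{U|M}$ with finite output alphabet and levels $D_{u,m}\in[0,\bar D_m]$ such that
$$\mathsf E\,D_{U,M}\le\mathsf D,\qquad\rho(P_{U|M})\le\mathsf L.\tag{3}$$
For independent files, the MI in [3, Thm. 1] is minimized by product test channels. Hence $\mathsf R_1$ is the information-theoretic trade-off; see also [5, Thm. 2].

**Theorem 1.** *For every dataset, loss function, and pair $(\mathsf D,\mathsf L)$,*
$$\mathsf R_{1/\gamma}(\mathsf D,\mathsf L)\le\mathsf R_{\rm eff}(\mathsf D,\mathsf L)\le\mathsf R_1(\mathsf D,\mathsf L).\tag{4}$$
*For every $1\le p<1/\gamma$, the inequality $\mathsf R_p\le\mathsf R_{\rm eff}$ fails for some dataset.*

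The lower bound is developed in Section IV and proved in Appendix D. The other assertions are proved in Section III-B.

**Corollary 1.** *The following are equivalent.*

1. *$\mathsf R_{\rm eff}(\mathsf D,\mathsf L)<\mathsf R_1(\mathsf D,\mathsf L)$ for some dataset, loss function, and $(\mathsf D,\mathsf L)$.*
2. *$\gamma<1$.*
3. *For some $c>0$ and all large $K$, there is a $K$-file PIR scheme of rate at most $K^{1-c}$.*

*Proof:* The first two statements are equivalent by Theorem 1, and the last two by Lemma 1. ∎

These conditions also give sublinear *total* communication. Start from a PIR scheme with $b<Ka$ and apply Lemma 1 with $H=\lceil C'\log\beta\rceil$. The circuits remain of polynomial size and the defect remains negligible. The database has $N=(Ka)^H\ell$ bits, the answer has $b^H\ell$ bits, and the upload consists of $H$ original queries. For a large constant $C'$, the total is $N^{1-\Omega(1)}$.

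**Theorem 2.** *If two-file PIR schemes exist with rates arbitrarily close to $1$, then $\mathsf R_{\rm eff}=\mathsf R_\infty$ for every dataset and loss function.*

Döttling *et al.* [20] construct two-message string OT in which the sender's message has $1+o(1)$ times the length of one string. Their constructions assume any one of decisional Diffie–Hellman, quadratic residuosity, decisional composite residuosity, and learning with errors. Each of these assumptions, made against polynomial-size circuits, therefore implies the hypothesis of Theorem 2. Any coins of the sender can be placed in the query.

**Theorem 3.** *Let all files have the same law and distortion measure, with $0<\mathfrak R(\mathsf D)<\infty$, and let leakage be accuracy. For every $\nu>0$ there are $c,C>0$, independent of $\mathsf M$ and $\mathsf L$, such that*
$$c\,\mathsf L^{-\gamma}\le\mathsf R_{\rm eff}(\mathsf D,\mathsf L)\le C\,\mathsf L^{-\gamma-\nu}\qquad(1/\mathsf M\le\mathsf L\le1).$$

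The lower bound in Theorem 2 follows from (4), since $\mathsf R_\infty\le\mathsf R_{1/\gamma}$. The lower bound in Theorem 3 is derived in Appendix E.

### B. Achievable Schemes

Fix a feasible point of (3) with finite cost. The user draws $U$ given $M$ and sends it. The server describes each file $m$ at distortion $D_{U,m}+\eta$ and rate $\mathfrak R_m(D_{U,m})+\eta$, using a source code of constant block length. Such codes are efficient, and Gaussian rounding changes their distortion by $o(1)$. Sending all descriptions proves the upper bound in (4).

Now suppose that every $P_{M|U=u}$ is supported on at most $N$ files, and that an $N$-file PIR scheme of rate $\sigma$ exists. The server pads the descriptions of these files to a common length. The user retrieves hers block by block, using one PIR query for all blocks. We take the file size to be a large fixed power of the parameter of the PIR scheme, so that a block has length $o(\beta)$.

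Decoding errors have negligible probability and contribute $o(1)$ to the distortion. Replacing the PIR query by a query for a fixed index changes the expected loss of any adversary by $o(1)$, and afterwards the adversary's view depends on $M$ only through $U$. Therefore,
$$\mathsf R_{\rm eff}(\mathsf D,\mathsf L)\le\sigma\,\mathsf E\max_m\mathfrak R_m(D_{U,m}).\tag{5}$$
We use (5) in three ways.

- Under the hypothesis of Theorem 2, Lemma 1 gives $\mathsf M$-file PIR schemes with $\sigma$ arbitrarily close to $1$. Hence $\mathsf R_{\rm eff}\le\mathsf R_\infty$.
- For Theorem 3, let $U$ be a uniformly random set of $N=\lceil1/\mathsf L\rceil$ indices containing $M$, and let all levels equal $\mathsf D$. By (1) and Lemma 1, we may take $\sigma=O(N^{\gamma+\nu})$.
- If $p<1/\gamma$, some $K$-file PIR scheme has rate $\sigma<K^{1/p}$. Take $K$ uniform binary files, Hamming distortion, and accuracy as leakage. At $(\mathsf D,\mathsf L)=(0,1/K)$, all posteriors must be uniform and all levels zero. Thus $\mathsf R_p=K^{1/p}>\sigma\ge\mathsf R_{\rm eff}$, which is the last assertion of Theorem 1.

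### C. The Gaussian Dataset

The Gaussian source of [3] has four files of variance $9$, whose known means do not affect the trade-off. At accuracy $1/4$ all posteriors are uniform, so convexity gives
$$\mathsf R_p(\mathsf D,1/4)=4^{1/p}\cdot\tfrac12\log(9/\mathsf D),\qquad 0<\mathsf D\le9.$$
At rate $2$, the information-theoretic distortion is $4.5$. Under the hypothesis of Theorem 2, it drops to $0.5625$. Any family of learned schemes that reached distortion $4$ at this rate and accuracy, against all efficient adversaries, would prove that $\gamma<0.89$.

## IV. From Lossy Retrieval to PIR

In this section, we give the reductions behind the converse. The first removes a small constant defect.

**Theorem 4.** *Fix integers $K\ge2$ and $b\ge a\ge1$, and let $\nu>0$. There are $\epsilon>0$ and $K'\ge2$ such that every $K$-file $(a,\dots,a;b)$-scheme with defect $\epsilon$ yields a $K'$-file PIR scheme of rate at most $(K')^{\log_K(b/a)+\nu}$, on the same set $\mathcal B$.*

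*Proof:* See Appendix B. ∎

The next lemma is the source of the norm in (4).

**Lemma 2.** *Suppose that $\max_m a_m<b$ and that an $(\boldsymbol a;b)$-scheme with defect $\epsilon$ exists for every $\epsilon>0$. Then $\|\boldsymbol a\|_{1/\gamma}\le b$.*

*Proof:* We may assume that $p=1/\gamma$ is finite. Suppose that $\sum_m a_m^p>b^p$. The products $a_{w_1}\cdots a_{w_H}$ take at most $(H+1)^K$ values, and their $p$-th powers sum to $(\sum_m a_m^p)^H$. For large $H$, some value $a$ therefore occurs $N$ times with $Na^p>b^{Hp}$. Since $a<b^H$, we have $N\ge2$.

Apply Lemma 1 and set all other files to zero. This gives $N$-file $(a,\dots,a;b^H)$-schemes with arbitrarily small defect and with rate $b^H/a<N^\gamma$. For small $\nu$, Theorem 4 now contradicts (1). ∎

For an IR scheme, let $\lambda(\boldsymbol q)$ be the rate conditioned on the query $\boldsymbol q$. Let $\Delta(m,\boldsymbol s)$ be the distortion conditioned on the index $m$ and the seed $\boldsymbol s$.

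**Lemma 3.** *Fix a dataset, a set $\mathcal S\subseteq[\mathsf M]$, a number $r\ge0$, and levels $D_m$ with $\mathfrak R_m(D_m)<\infty$, such that*
$$r<\big\|(\mathfrak R_m(D_m))_{m\in\mathcal S}\big\|_{1/\gamma}.$$
*There is $\delta>0$, depending only on these data, such that no efficient IR scheme admits efficiently samplable random seeds $\boldsymbol S_m$, $m\in\mathcal S$, with both of the following properties.*

1. *Every value $\boldsymbol s$ of $\boldsymbol S_m$ satisfies $\lambda(f_{\rm Q}(m,\boldsymbol s))\le r$ and $\Delta(m,\boldsymbol s)\le D_m$.*
2. *The queries $f_{\rm Q}(m,\boldsymbol S_m)$, $m\in\mathcal S$, are pairwise $\delta$-indistinguishable.*

*Proof:* See Appendix C. ∎

Lemma 3 does not apply directly to a scheme with large leakage. In Appendix D, we attach to each query an efficient label $U$ that captures nearly everything an efficient server can learn about the user's index and distortion. Given the label, the remaining leakage is below $\delta$, outside a set of small probability. Lemma 3 then applies to each label separately, and the labels form a feasible point of (3), up to small errors.

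## V. Conclusion

We have shown that, for independent files, the information-theoretic rate-distortion-leakage trade-off is the exact threshold beyond which an efficient IR scheme implies polynomially sublinear PIR. Improving on it by a constant, through adversarial training or otherwise, therefore amounts to constructing such a PIR scheme. The trade-off against efficient adversaries is $\mathsf R_1$ if $\gamma=1$, and it is $\mathsf R_\infty$ under standard assumptions.

The results are asymptotic and nonuniform, and the converse may pass to an infinite subset of the file sizes. Between the two extreme cases, we determine the exponent of the trade-off but not its exact value. Dependent files remain open, because the coding problem in Appendix C then becomes a general broadcast problem.

## Appendix A: Proof of Lemma 1

Let $\Pi_1$ be the given scheme. We build $\Pi_H$ from $\Pi_{H-1}$. To request $(m,w')$, the user sends a $\Pi_1$-query for $m$ and an independent $\Pi_{H-1}$-query for $w'$.

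For each $j\in[K]$, the server cuts every file whose index begins with $j$ into $a_j$ equal parts. It answers the $\Pi_{H-1}$-query on each of the resulting $a_j$ databases, obtaining a string $Z_j$ of $a_jb^{H-1}\ell$ bits. It then cuts each of $Z_1,\dots,Z_K$ into $b^{H-1}$ equal parts and answers the $\Pi_1$-query on each of these $b^{H-1}$ databases. The result has $b^H\ell$ bits. The user recovers $Z_m$ and then her file.

The strings $Z_j$ are independent of the seed of the $\Pi_1$-query, so each use of the base decoder on a correct answer fails with probability at most $\epsilon$. The number of uses of $\Pi_1$ is at most exponential in $H$, and the query consists of $H$ independent base queries. The union bound and the hybrid argument give the defect. For the last assertion, take $H=\max\{1,\lceil\log_KN\rceil\}$. ∎

## Appendix B: Proof of Theorem 4

**Parameters.** Let $\alpha=\log_K(b/a)$. Fix an integer $v>2/\nu$ and a large integer $h$. Let $q$ be a power of two with $16vh\le q<32vh$, and put $K'=h^v$ and $e=v(h-1)$.

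By Lemma 1, there is a scheme $\Pi$ with files indexed by $\mathbb F_q^v$, rate $\sigma\le(b/a)q^{v\alpha}$, and defect $\epsilon'$, which is a fixed multiple of $\epsilon$. Let $\ell'$ be its file length. We choose $\epsilon$ so small that, with $\epsilon''=(e+1)\epsilon'$,
$$q^{2v}\epsilon''\le\frac1{2q}.\tag{6}$$

Let $k$ be the least power of $q$ with $k\ge\beta$. By [21], there is a function field over $\mathbb F_{q^2}$ of genus $g\le k$ with at least $(q-1)k$ rational places. Choose distinct rational places $P_\infty,P_1,\dots,P_k,R_1,\dots,R_n$, where $n=(q-3)k$. Let $\mathcal L(t)$ be the space of functions whose only possible pole is at $P_\infty$, of order at most $t$. We use two facts.

- By the Riemann–Roch theorem, evaluation of $\mathcal L(4k)$ at any $2k$ of the chosen places other than $P_\infty$ is surjective.
- For $t<n$, a function in $\mathcal L(t)$ can be recovered from its values at $R_1,\dots,R_n$ when at most $(n-t-1-g)/2$ of them are wrong [22]. The algorithm is linear algebra on evaluation matrices, which we hardwire.

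For $t=4k(e+1)$ we have $n-t\ge4k$, so $k$ errors can be corrected.

**Scheme.** Index the new files by $\mathcal H^v$, where $\mathcal H\subseteq\mathbb F_q$ has $h$ elements. File $i$ consists of $k$ vectors in $\mathbb F_{q^2}^{\ell'}$. The server computes $f_i\in\mathcal L(4k)^{\ell'}$ whose values at $P_1,\dots,P_k$ are these vectors. Let $\chi_i$ be a $v$-variate polynomial of total degree at most $e$ that equals $1$ at $i$ and $0$ elsewhere on $\mathcal H^v$. Put
$$F_j(y)=\sum_{i\in\mathcal H^v}\chi_i(y)f_i(R_j),\qquad j\in[n].$$

To request $i^*$, the user draws $z\in\mathcal L(4k)^v$ uniformly subject to $z(P_1)=\dots=z(P_k)=i^*$. Any $k$ of the values $z(R_j)$ are then independent and uniform. Fix $\omega\in\mathbb F_{q^2}\setminus\mathbb F_q$ and write $z(R_j)=y_j+\omega y_j'$ with $y_j,y_j'\in\mathbb F_q^v$. The $j$-th block of the query consists of independent $\Pi$-queries for the indices $y_j+\xi y_j'$, for $e+1$ fixed values $\xi\in\mathbb F_q$.

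The server splits the table $(F_j(y))_{y\in\mathbb F_q^v}$ into $2\log q$ tables with $\ell'$-bit entries. It answers every query of block $j$ on each of them. The rate is
$$\frac{n(e+1)\sigma}{k}\le\frac ba\,(32vh)^{v\alpha+2},$$
which is at most $(K')^{\alpha+\nu}$ for large $h$.

**Correctness.** The polynomial $\xi\mapsto F_j(y_j+\xi y_j')$ has degree at most $e$. The user interpolates it and evaluates it at $\omega$. This gives the value at $R_j$ of
$$\phi=\sum_i\chi_i(z)f_i\in\mathcal L(4k(e+1))^{\ell'}.$$
Given the files and $z$, the blocks fail independently. Each fails with probability at most $2\epsilon''\log q\le1/(2q)$, by (6). By the Chernoff bound, more than $k$ blocks fail with probability at most $\exp(-k/6)$. Otherwise the user recovers $\phi$, whose values at $P_1,\dots,P_k$ form file $i^*$.

**Privacy.** For $y\in\mathbb F_{q^2}^v$, let $W_y$ be the law of a query block when $z(R_j)=y$. These laws are pairwise $\epsilon''$-indistinguishable. Fix a polynomial $s=s(\beta)$. We need the following version of the lemma of [19].

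*Claim: For all large $\beta$ and every $y$, there is a law $\tilde W_y$, within total variation distance $\epsilon''$ of $W_0$, that circuits of size $s$ distinguish from $W_y$ with advantage at most $1/s$.*

Suppose not. By the minimax theorem, some mixture $\psi$ of these circuits and their negations satisfies $\mathsf E_{W_y}\psi-\mathsf E_{\tilde W}\psi>1/s$ for every $\tilde W$ within distance $\epsilon''$ of $W_0$. By Hoeffding's inequality and a union bound over inputs, an average of polynomially many of the circuits approximates $\psi$ within $1/(4s)$ everywhere. Replace $\psi$ by this average, so that the gap remains positive.

All the tests $\{\psi\ge x\}$ now have size bounded by one polynomial. Hence, for large $\beta$,
$$W_y(\psi\ge x)\le\min\{1,\ W_0(\psi\ge x)+\epsilon''\}.$$
Obtain $\tilde W$ from $W_0$ by moving the mass $\epsilon''$ on which $\psi$ is smallest to a maximizer of $\psi$. For $x\le\max\psi$, the right-hand side equals $\tilde W(\psi\ge x)$. Integrating over $x$ gives $\mathsf E_{W_y}\psi\le\mathsf E_{\tilde W}\psi$, a contradiction. This proves the claim.

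Now replace $W_{z(R_j)}$ by $\tilde W_{z(R_j)}$, one block at a time. Since $z$ and the other blocks can be hardwired, the acceptance probability of a circuit of size $s$ changes by at most $n/s$ in total.

The measure $\min_y\tilde W_y$ has mass at least $1-q^{2v}\epsilon''$. By (6), we can therefore write
$$\tilde W_y=\Big(1-\frac1{2q}\Big)W^*+\frac1{2q}W_y',$$
where $W^*$ does not depend on $y$. The set of blocks drawn from the second component is independent of $z$, and it has more than $k$ elements with probability at most $\exp(-k/6)$. Given any such set with at most $k$ elements, the corresponding values $z(R_j)$ are independent and uniform, so the law of the query does not depend on $i^*$.

Thus, circuits of size $s$ distinguish two requests with advantage at most $2n/s+\exp(-k/6)$. Since $n=O(\beta)$ and $s$ is an arbitrary polynomial, the advantage is negligible. ∎

## Appendix C: Proof of Lemma 3

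Suppose that a scheme and seeds with both properties exist for every $\delta>0$. Write $r_m=\mathfrak R_m(D_m)$ and discard the indices with $r_m=0$. For a fixed seed, the rate-distortion converse gives
$$\beta r_m\le H(\boldsymbol A)\le\beta r+O(\log\beta),$$
so $r_m\le r$. Choose positive integers $a_m,b,c$ with
$$a_m/c<r_m,\qquad b/c>r,\qquad\|\boldsymbol a\|_{1/\gamma}>b.$$
Then $a_m<b$. We construct an $(\boldsymbol a;b)$-scheme with any given defect $\epsilon$, contradicting Lemma 2. Fix $\theta>0$ such that $(1+\theta)a_m/c\le r_m-3\theta$ for all $m\in\mathcal S$. The quantizers and the constants $\Lambda,\tau,n$ below are chosen before $\delta$ and do not depend on the IR scheme.

**Quantization.** For each $m$ there is a finite-valued map $\varphi$ such that
$$I(\varphi(X);\varphi(Y))\ge r_m-\theta\tag{7}$$
whenever $X\sim P_m$ and $\mathsf E\,d_m(X,Y)\le D_m$. For finite alphabets, take the identity.

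In the Gaussian case, let $\varphi$ clip to $[-j,j]$ and round down to a multiple of $2^{-j}$. Since clipping is $1$-Lipschitz, the root mean square of $X-\varphi(Y)$ is at most $\sqrt{D_m}+o(1)$ as $j\to\infty$, uniformly in $Y$. Draw $X'$ afresh from the law of $X$ given $\varphi(X)$. Then $X'\sim P_m$ and $\mathsf E(X-X')^2=o(1)$, so
$$I(\varphi(X);\varphi(Y))\ge I(X';\varphi(Y))\ge\mathfrak R_m(D_m+o(1)).$$
This gives (7) for a large constant $j$. For large $\beta$, the map $\varphi$ is a function of the rounded symbol seen by the circuits.

**A single run.** In a run for index $m$, the user draws a fresh seed $\boldsymbol S_m$ and a uniform cyclic shift of $[\beta]$. She sends the query and the shift. The server shifts all files and answers, and the user reconstructs and undoes the shift. If the files have the source law, the pair $(X_i^{(m)},\hat X_i)$ has expected distortion at most $D_m$ at every position $i$.

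The server discards any answer longer than $\Lambda\beta$, in which case the user outputs a fixed word. This happens with probability at most $r/\Lambda$. Since MI is uniformly continuous on fixed finite alphabets, (7) shows that, for a large constant $\Lambda$,
$$I\big(\varphi(X_i^{(m)});\varphi(\hat X_i)\big)\ge r_m-2\theta.\tag{8}$$

**Coding across runs.** Let $n$ be a large multiple of $c$, and put $\ell=n\beta/c$ and $k_m=\lceil(1+\theta)a_mn/c\rceil$. There is $\tau=\tau(\theta)>0$ such that, for all large lengths, some binary code of rate at least $1/(1+\theta)$ can be efficiently encoded and efficiently decoded from a fraction $\tau$ of errors [23]. With such a code, the server encodes its $m$-th string of $a_m\ell$ bits into $\beta$ pieces of $k_m$ bits.

For every $m\in\mathcal S$ and $i\in[\beta]$, the user draws an independent codebook of $2^{k_m}$ words of length $n$, with i.i.d. entries of law $P_m$. For $m\notin\mathcal S$, she draws a codebook with one word. Her query consists of all codebooks and the messages of $n$ independent runs for her index.

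For each $m$, the server forms an $n\times\beta$ matrix whose $i$-th column is the word selected by the $i$-th piece from the $i$-th codebook. For $m\notin\mathcal S$, the only word is selected. It answers run $j$ using the $j$-th rows of these matrices as files. Whatever strings the server holds, these rows form $n$ independent datasets with exactly the source law, independent of the seeds and shifts.

The lengths of the $n$ answers are i.i.d., lie in $[0,\Lambda\beta]$, and have mean at most $r\beta$. Since $b/c>r$, Chebyshev's inequality shows that the answers and $O(n\log\beta)$ header bits fit into $b\ell$ bits, except with probability $O(1/n)$. The server pads or truncates to this length. We count truncation as an error and analyze decoding without it.

Let $m$ be the requested index and fix a column $i$. Its $n$ quantized input-output pairs are i.i.d. and satisfy (8). The unselected words of its codebook are independent of the outputs. The user looks for a unique word whose quantized version has information density above $k_m+\theta n/2$ with the quantized outputs. This is a lookup in a table of constant size.

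Some wrong word passes this test with probability at most $2^{-\theta n/2}$. For the correct word, the information density has mean at least $k_m+\theta n-1$. Its variance is $O(n)$, with a constant that depends only on the sizes of the quantized alphabets. Hence each column is decoded wrongly with probability $O(1/n)$. By Markov's inequality, the outer decoder fails with probability $O(1/(\tau n))$.

Choose $n$ so that the total error probability is at most $\epsilon/2$, and then take $\delta=\epsilon/(2n)$. The codebooks and shifts do not depend on the requested index, so the queries are $n\delta$-indistinguishable. The scheme has defect $\epsilon$, as required. ∎

## Appendix D: Proof of the Lower Bound in Theorem 1

Let $(\mathsf R,\mathsf D,\mathsf L)$ be efficiently achievable. Fix $\eta>0$ and a scheme as in Definition 2.

**Types.** The quantities $\lambda(\boldsymbol q)$ and $\Delta(m,\boldsymbol s)$ are means of polynomially bounded functions of the dataset. In the Gaussian case, this holds after conditioning on the rounded symbols. There are at most $2^{\mathrm{poly}(\beta)}$ pairs $(m,\boldsymbol s)$. By Hoeffding's inequality and a union bound, one list of polynomially many datasets estimates all these means within $\eta/2$. Hardwiring the list gives efficient functions $\lambda'$ and $\Delta'$, whose values are multiples of $\eta$, such that
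$$\lambda<\lambda'\le\lambda+3\eta,\qquad\Delta<\Delta'\le\Delta+3\eta.$$

Define the user's *type* as
$$T=\big(M,\ \min\{\Delta'(M,\boldsymbol S),\bar D_M\}\big).$$
It lies in a constant finite set $\mathcal T$ of pairs $(m,D)$ with $\mathfrak R_m(D)<\infty$. Put
$$B=\mathsf M\max_{(m,D)\in\mathcal T}\mathfrak R_m(D),\qquad r(\boldsymbol q)=\min\{\lambda'(\boldsymbol q),B\}.$$
Only finitely many instances of Lemma 3 have their levels in $\mathcal T$ and their rate among the possible values of $r(\cdot)$. Let $\delta>0$ be valid for all of them.

**Labels.** A *labeling* is an efficient function $U$ of $\boldsymbol Q$ with a constant finite range, defined on an infinite subset of $\mathcal B$ along which the law of $(T,U)$ converges. Let $I^*\le\log|\mathcal T|$ be the supremum of $\lim I(T;U)$ over all labelings. Choose a labeling with
$$\lim I(T;U)\ge I^*-\eta\delta^2/5.\tag{9}$$
By appending $r(\boldsymbol Q)$ to $U$ and passing to a subsequence, we may assume that $r(\boldsymbol Q)=r_U$ is determined by $U$. Let $P(u,t)$ be the limiting law of $(U,T)$.

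Consider in turn the pairs $(u,t)$ with $P(u,t)>0$. Suppose that some efficient test $\psi_{u,t}$ of the query satisfies
$$\big|\Pr[\psi_{u,t}=1\mid U=u,T=t]-\Pr[\psi_{u,t}=1\mid U=u]\big|>\delta/3$$
for infinitely many of the remaining $\beta$. We then call the pair *exposed* and keep only those $\beta$. If there is no such test, we call the pair *hidden*. A hidden pair remains hidden under later restrictions.

Let $\Psi$ list the outputs of the tests of all exposed pairs. Along a further subsequence, $(U,\Psi)$ is a labeling. By (9), the chain rule, and Pinsker's inequality,
$$\frac{\eta\delta^2}5\ge\lim I(T;\Psi\mid U)\ge\frac{2\delta^2}9\sum_{(u,t)\text{ exposed}}P(u,t).$$
Hence the exposed pairs have total probability at most $\eta$.

**The cost of one label.** Let $D_{u,m}$ be the least $D$ for which $(u,(m,D))$ is hidden, or $\bar D_m$ if there is none. We claim that
$$\big\|(\mathfrak R_m(D_{u,m}))_{m\in[\mathsf M]}\big\|_{1/\gamma}\le r_u.\tag{10}$$
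This is clear if $r_u=B$. Otherwise, let $\mathcal S=\{m:D_{u,m}<\bar D_m\}$, and note that the other coordinates in (10) vanish.

For $m\in\mathcal S$, let $\boldsymbol S_m$ be the seed conditioned on $U=u$ and $T=(m,D_{u,m})$. This event is efficiently decidable, and its probability is bounded away from zero. We can therefore sample $\boldsymbol S_m$ with exponentially small error by $\beta$ rejection trials, using a hardwired seed from the event if all trials fail.

Every such seed has conditional rate at most $r_u$ and conditional distortion at most $D_{u,m}$. Since the pairs are hidden, the resulting queries are pairwise $\delta$-indistinguishable by the triangle inequality. If (10) failed, this would contradict Lemma 3.

**A feasible point.** Give $(M,U)$ its limiting law. By (10), the cost in (2) with $p=1/\gamma$ is at most $\mathsf E\,r_U\le\mathsf R+4\eta$. On hidden pairs, $D_{U,M}$ is at most the second component of $T$. Therefore,
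$$\mathsf E\,D_{U,M}\le\mathsf D+4\eta+\eta\max_m\bar D_m.$$
An adversary can compute $U$ and then apply any fixed decision rule, so $\rho(P_{U|M})\le\mathsf L+\eta$.

**Passing to the limit.** The law of $M$, the cost, the distortion, and the leakage are all averages over $u$. By Carathéodory's theorem, they can be preserved with at most $\mathsf M+3$ labels. Let $\eta\to0$ along a sequence on which the label probabilities, the posteriors, and the levels $D_{u,m}$ converge.

The distortion is continuous in these variables. The function $V$ and the cost of a label are lower semicontinuous and bounded below. After the labels of probability zero are deleted, the limit therefore satisfies (3) and has cost at most $\mathsf R$. Thus $\mathsf R_{1/\gamma}(\mathsf D,\mathsf L)\le\mathsf R$. ∎

## Appendix E: Proof of the Lower Bound in Theorem 3

Fix $D'>\mathsf D$ with $\mathfrak R(D')>0$, and let $\theta=1-\mathsf D/D'$. For a feasible point of (3), let $n_u$ be the number of indices $m$ with $D_{u,m}\le D'$. Markov's inequality gives $\Pr[D_{U,M}\le D']\ge\theta$. On the other hand,
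$$\Pr\Big[D_{U,M}\le D',\ n_U\le\frac\theta{2\mathsf L}\Big]\le\frac\theta{2\mathsf L}\,\mathsf E\max_mP_{M|U}(m|U)\le\frac\theta2.$$
Hence $n_U>\theta/(2\mathsf L)$ with probability at least $\theta/2$. On this event, the $(1/\gamma)$-norm in (2) is at least $\mathfrak R(D')n_U^\gamma$. By Theorem 1,
$$\mathsf R_{\rm eff}(\mathsf D,\mathsf L)\ge(\theta/2)^{1+\gamma}\,\mathfrak R(D')\,\mathsf L^{-\gamma}.\qquad∎$$
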